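# Proving the Hardness of Exact Process Discovery with Short Workflow Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Process Discovery asks whether a log can be described, with prescribed soundness and completeness, by at most $m$ workflow schemas. Greco, Guzzo, Pontieri and Saccà stated that the problem is polynomial when $m\le 1$ or when $m$ is at least the number of distinct traces, and NP-complete otherwise. We study this statement with the local constraints of a schema read as conditions on the degrees in each instance.

We prove NP-hardness for every fixed $m\ge1$ by a short reduction with three kinds of traces, of lengths two, four and six. We also prove the polynomial bound for $m=0$ and for $m$ at least the number of distinct traces. The two remaining assertions fail under standard assumptions. Tractability for $m=1$ would imply $\mathrm P=\mathrm{NP}$. Membership in NP would imply $\mathrm{NP}=\mathrm{coNP}$, because a second reduction shows that the problem is coNP-hard.

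**Keywords:** Process Mining, Workflow Schema Discovery, Computational Complexity.

## 1 Introduction and Overview of the Results

Process mining builds a workflow model from recorded executions [1]. A single control flow graph may allow behavior that was never recorded, so Greco, Guzzo, Pontieri and Saccà [4] proposed describing a log by a union of a few schemas. Their Theorem 1, which motivates their clustering heuristic, concerns the existence of such a description of a log $\mathcal L$ with at most $m$ schemas. It asserts that this question is polynomial for $m\le1$ or $m\ge|\mathcal L|$, and NP-complete otherwise.

The source of the hardness can be seen in the small log of Table 1. Suppose that one schema describes it exactly. The first row makes $a$ activate exactly one successor, and the second makes $b$ activate exactly two. In the third row, $b$ therefore activates $c$ and one of $u,v,w$. That activity must wait for two predecessors, since otherwise it could replace a $y_i$ in the second row. Thus *exactly one of $u,v,w$ waits for two predecessors*, which is a clause of one-in-three satisfiability.

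| Length | Traces |
|---|---|
| 2 | $ay_1,\ ay_2,\ ay_3$ |
| 4 | $aby_1y_2,\ aby_2y_1,\ aby_1y_3,\ aby_3y_1,\ aby_2y_3,\ aby_3y_2$ |
| 6 | $abcuvw,\ abcuwv,\ abcvuw,\ abcvwu,\ abcwuv,\ abcwvu$ |

**Table 1.** The log of the clause $\{u,v,w\}$

The theorem is printed in [4] without proof. The closest earlier work is the journal version [5], whose abstract announces a hardness proof for exact discovery. That proof was not available to us, so we cannot compare the two arguments, and we claim no priority for NP-hardness itself. Later work studies the complexity of discovery under precedence constraints [3].

The paper is organized as follows.

- Section 2 fixes the definitions, including our reading of local constraints as degree conditions. It states the corrected theorem and settles the polynomial cases.
- Section 3 proves NP-hardness for every fixed $m\ge1$. This includes $m=1$, which [4] lists as polynomial.
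- Section 4 proves coNP-hardness for every fixed $m\ge1$. Its only purpose is to decide the claim of membership in NP.

We therefore do not prove the statement of [4] as printed: under this reading it is false unless $\mathrm P=\mathrm{NP}$. Each of its assertions is either proved below or shown to imply a collapse of complexity classes.

## 2 Formal Framework

The model and the problem in this section are those of [4].

### 2.1 Schemas and Their Instances

A *workflow schema* is a directed graph on a set of activities, with a starting activity $a_0$ and a set of final activities. No arc enters $a_0$, and no arc leaves a final activity. Each activity $x$ has a threshold $\mathtt{IN}(x)$ and a nonempty integer interval $\mathtt{OUT}(x)=[\mathtt{OUT}_{min}(x),\mathtt{OUT}_{max}(x)]$, such that:

- $\mathtt{IN}(a_0)=0$, and $1\le\mathtt{IN}(x)\le\mathit{InDegree}(x)$ for $x\ne a_0$;
- $\mathtt{OUT}(x)=\{0\}$ for final $x$, and $\mathtt{OUT}(x)\subseteq[1,\mathit{OutDegree}(x)]$ otherwise.

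**Definition 1.** An *instance* of a schema is a connected subgraph $I$ that contains $a_0$ and a final activity, and in which every node $x$ has in-degree at least $\mathtt{IN}(x)$ and out-degree in $\mathtt{OUT}(x)$. Both degrees are taken in $I$. □

In [4], an instance is a subgraph satisfying the local constraints, whose meaning is given in words. Definition 1 makes this precise: the arcs of $I$ are the activated arcs. A semantics that allowed activated arcs to be discarded would define a different problem, which is not treated here.

An acyclic subgraph that contains $a_0$ and meets the degree conditions is always an instance. Indeed, following its arcs backwards leads to $a_0$, and following them forwards leads to a final activity.

A schema need not use every activity. If it is required to, give each unused activity an isolated loop; this changes no instance.

### 2.2 The Exact Discovery Problem

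A *trace* is a string of activities. A *log* $\mathcal L$ is a nonempty finite bag of traces, and $|\mathcal L|$ is the number of its distinct traces. A trace *witnesses* an instance $I$ if it is a topological sort of $I$. It is *compliant* with a schema if it witnesses one of the schema's instances.

The first node of a topological sort has in-degree zero, and the last has out-degree zero. Hence *a compliant trace begins with the starting activity and ends with a final one*.

**Definition 2. (Exact Process Discovery)** The input of $\mathrm{EPD}(\mathcal L,\sigma,\alpha,m)$ is a log, rationals $\sigma,\alpha\in[0,1]$, and an integer $m\ge0$. A *solution* is a set of at most $m$ schemas that is:

- *$\sigma$-complete*: at least a fraction $\sigma$ of the traces of $\mathcal L$ are compliant with one of the schemas;
- *$\alpha$-sound*: at most a fraction $\alpha$ of the instances of these schemas have no witness in $\mathcal L$. This holds vacuously if there are no instances. □

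A single schema is *exact* for $\mathcal L$ if it is 1-complete and 0-sound. In other words, every trace is compliant and every instance is witnessed.

**Theorem 1.** *With instances as in Definition 1, the existence of a solution of $\mathrm{EPD}(\mathcal L,\sigma,\alpha,m)$ is:*

1. *decidable in polynomial time if $m=0$ or $m\ge|\mathcal L|$;*
2. *NP-hard for every fixed $m\ge1$, even when $\sigma=1$, $\alpha=0$, $m<|\mathcal L|$, and all traces have length at most six;*
3. *coNP-hard for every fixed $m\ge1$, even when $\sigma=1$, $\alpha=0$ and $m<|\mathcal L|$.*

*Proof of part 1.* For $m=0$, a solution exists exactly when $\sigma=0$. Let $m\ge|\mathcal L|$, and call a trace *clean* if it is nonempty and repeats no activity. Only clean traces can be compliant. Conversely, a clean trace, read as a directed path, gives a schema whose only instance it witnesses. These paths form a 0-sound set of at most $m$ schemas. So a solution exists exactly when the fraction of clean traces is at least $\sigma$. □

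For parts 2 and 3 it suffices to consider one schema.

**Lemma 1.** *Suppose that all traces of $\mathcal L$ begin with $a$, and let $m\ge1$. Form $\mathcal L^+$ by adding $m-1$ traces $d_id_i'$ on distinct new activities. Then $\mathrm{EPD}(\mathcal L^+,1,0,m)$ has a solution if and only if $\mathcal L$ has an exact schema.*

*Proof.* An exact schema and the $m-1$ paths $d_i\to d'_i$ form a solution. Conversely, the traces of $\mathcal L^+$ have $m$ different first activities, so a solution has exactly one schema starting at each. All traces of $\mathcal L$ must comply with the schema starting at $a$, and only they can witness its instances. That schema is exact for $\mathcal L$. □

Note that $m<|\mathcal L^+|$ whenever $|\mathcal L|\ge2$.

## 3 Encoding Clauses in Workflow Traces

### 3.1 Forcing an Exclusive Start

The following lemma describes the effect of the first row of Table 1.

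**Lemma 2.** *Suppose that $\mathcal L$ has no trace of length three and contains $ay$ for every $y$ in a set $Y$ with $|Y|\ge2$. In every exact schema for $\mathcal L$, each $y\in Y$ is final with $\mathtt{IN}(y)=1$, and $\mathtt{OUT}(a)=\{1\}$.*

*Proof.* The instance witnessed by $ay$ is the single arc $(a,y)$. So $y$ is final, $\mathtt{IN}(y)=1$, and $1\in\mathtt{OUT}(a)$. If $2\in\mathtt{OUT}(a)$, two such arcs would form an instance on three nodes, which has no witness. □

We use the following consequence throughout. If a trace $abx\cdots$ witnesses an instance of such a schema, then $(a,b)$ is the only arc of that instance leaving $a$. Therefore $(b,x)$ is its only arc entering $x$, and $\mathtt{IN}(b)=\mathtt{IN}(x)=1$.

### 3.2 The Reduction

An input $\Phi$ of *positive one-in-three satisfiability* is a list of clauses $C_1,\dots,C_n$, each a set of three variables. The question is whether some assignment makes exactly one variable of each clause true. This problem is NP-complete ([7]; [2, problem LO4]).

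As activities take the variables occurring in $\Phi$, a start $a$, a set $Y=\{y_1,y_2,y_3\}$, and two activities $b_j,c_j$ for each clause. The log $\mathcal L(\Phi)$ consists of the following traces, for $1\le j\le n$:

- **(T1)** $a\,y$, for $y\in Y$;
- **(T2)** $a\,b_j\,y\,y'$, for distinct $y,y'\in Y$;
- **(T3)** $a\,b_j\,c_j\,u\,v\,w$, for every ordering $u,v,w$ of $C_j$.

**Theorem 2.** *$\mathcal L(\Phi)$ has an exact schema if and only if $\Phi$ has a one-in-three assignment.*

*Proof.* ($\Rightarrow$) Take an exact schema; Lemma 2 applies to it. Declare a variable $x$ true when $\mathtt{IN}(x)\ge2$, and fix a clause $C_j$.

In an instance witnessed by $ab_jyy'$, only $b_j$ can send arcs to $y$ and $y'$. So the schema contains all three arcs from $b_j$ to $Y$, and $2\in\mathtt{OUT}(b_j)$. If this interval contained 1 or 3, then $(a,b_j)$ together with one or three of these arcs would be an instance with an odd number of nodes. All traces have even length, so $\mathtt{OUT}(b_j)=\{2\}$.

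Now take an instance witnessed by $ab_jc_juvw$. One arc from $b_j$ goes to $c_j$, and the other goes to some $t\in C_j$. All variables are final, since each ends a trace. The two variables of $C_j\setminus\{t\}$ therefore receive an arc only from $c_j$, and so they are false. If $t$ were false too, the arcs $(a,b_j),(b_j,t),(b_j,y_1)$ would form an instance with no witness. Thus $t$ is the unique true variable of $C_j$.

($\Leftarrow$) Let $t_j$ be the true variable of $C_j$. Make the variables and the members of $Y$ final. Set $\mathtt{IN}=2$ on true variables and $\mathtt{IN}=1$ on all other activities except $a$. The arcs and intervals are as follows.

| Activity | Successors | $\mathtt{OUT}$ |
|---|---|---|
| $a$ | $Y\cup\{b_1,\dots,b_n\}$ | $\{1\}$ |
| $b_j$ | $Y\cup\{c_j,t_j\}$ | $\{2\}$ |
| $c_j$ | $C_j$ | $\{3\}$ |

An instance is either a single arc $(a,y)$ or contains exactly one $b_j$. In the latter case, $b_j$ activates $c_j$ if and only if it activates $t_j$. This is because $c_j$ always activates $t_j$, and $t_j$ needs arcs from both $b_j$ and $c_j$. So $b_j$ activates either two members of $Y$ or the pair $c_j,t_j$. Each of these choices gives an instance, and the topological sorts of all the instances are exactly (T1)–(T3). □

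The log has $12n+3$ traces, each of length at most six. Theorem 2 and Lemma 1 therefore prove part 2 of Theorem 1.

## 4 Dealing with Membership in NP

Guessing a schema does not by itself place the problem in NP, because one must also check that *every* instance has a witness. We now construct a log that forces an unwitnessed instance exactly when a graph has a small vertex cover.

The combinatorial idea comes from the reduction of Krishnan and Shankar for stopping sets [6]. One adds an object that touches all edges of a connected graph, and requires every touched edge to be touched at least twice. Here that structure has to be imposed on an unknown schema through its log.

Let $G=(V,H)$ be a connected graph with at least one edge, and let $k\ge3$. Deciding whether $G$ has a vertex cover of size less than $k$ is NP-complete [2, problem GT1]. The restrictions are harmless: adding a vertex adjacent to all others raises the minimum cover size by one, and we may do this twice. We may also assume $k\le|V|$, since otherwise the answer is trivially yes.

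Introduce a new element $p$. Put $N(p)=H$, and for $x\in V$ let $N(x)$ be the set of edges at $x$. The activities are:

- $a,b,c,p$ and the members of $V$ and $H$;
- an activity $h_x$ for each $x\in V\cup\{p\}$;
- two further sets $Y$ and $K$, with $|Y|=k$ and $|K|=k-3$.

Inside a trace, a set stands for a listing of its elements. The log $\mathcal L(G,k)$ consists of:

- **(U1)** $a\,y$, for $y\in Y$;
- **(U2)** $a\,b\,Y$;
- **(U3)** $a\,h_x\,x\,N(x)$, for $x\in V\cup\{p\}$, with one listing ending in $e$ for each $e\in N(x)$;
- **(U4)** $a\,b\,x\,p\,c\,H\,K$ and $a\,b\,p\,x\,c\,H\,K$, for $x\in V\cup Y$.

This log is computable in polynomial time and has no trace of length three.

**Theorem 3.** *For $G$ and $k$ as above, $\mathcal L(G,k)$ has an exact schema if and only if $G$ has no vertex cover of size less than $k$.*

*Proof.* ($\Rightarrow$) Take an exact schema and apply Lemma 2. By (U2), the schema has arcs from $b$ to all of $Y$, and $k\in\mathtt{OUT}(b)$. By (U4), every $x\in V\cup\{p\}$ has an arc from $b$ and satisfies $\mathtt{IN}(x)=1$. By (U3), every $e\in H$ is final.

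For each $x\in V\cup\{p\}$, fix an instance witnessed by a trace $a\,h_x\,x\,N(x)$. Let $O(x)\subseteq N(x)$ be the set of successors of $x$ in it, so that $|O(x)|\in\mathtt{OUT}(x)$. In this instance, an activity $e\in N(x)$ can receive arcs only from $h_x$ and $x$. Hence, for every $e\in N(x)$,

$$\mathtt{IN}(e)\le2,\qquad\text{and}\qquad \mathtt{IN}(e)=2\ \text{ implies }\ e\in O(x).\tag{$*$}$$

Suppose that $D$ is a vertex cover with $|D|<k$. Form an acyclic subgraph from:

- the arc $(a,b)$;
- the arcs from $b$ to $D\cup\{p\}$ and to $k-1-|D|$ members of $Y$;
- the arcs from each $x\in D\cup\{p\}$ to $O(x)$.

All out-degrees are admissible, and the thresholds of all nodes outside $H$ are met. A node $e\in H$ of the subgraph has at least one incoming arc. If $\mathtt{IN}(e)=2$, then by $(*)$ it has one from $p$ and another from an endpoint in $D$. The subgraph is therefore an instance. It contains $b$ and $p$ but not $c$, so no trace witnesses it. This contradicts exactness.

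($\Leftarrow$) Suppose that there is no such cover. Make $Y\cup H\cup K$ final. Set $\mathtt{IN}=2$ on $H\cup K$ and $\mathtt{IN}=1$ on all other activities except $a$. The arcs and intervals are as follows.

| Activity | Successors | Number activated |
|---|---|---|
| $a$ | $Y$, $b$, and all $h_x$ | exactly 1 |
| $b$ | $Y\cup V\cup\{p,c\}\cup K$ | exactly $k$ |
| $h_x$ | $\{x\}\cup N(x)$ | all |
| $x\in V\cup\{p\}$ | $N(x)$ | all |
| $c$ | $H\cup K$ | all |

If $a$ activates some $y$ or $h_x$, this determines an instance, and the corresponding traces (U1) or (U3) witness it. Any other instance is determined by the set $B$ of the $k$ activities that $b$ activates. Put $S=B\cap V$.

*Case $c\in B$.* Every member of $K$ is reached from $c$ and needs a second arc, so $K\subseteq B$. This leaves two further members of $B$. Every $e\in H$ also needs a second arc. If $p\notin B$, then $S$ is a cover of size at most $2<k$, which is excluded. Hence $B=K\cup\{c,p,x\}$ for some $x\in V\cup Y$. Each such $B$ gives an instance, witnessed by both traces (U4) for $x$.

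*Case $c\notin B$.* No member of $K$ can receive two arcs, so $B\cap K=\emptyset$. If $p\in B$, every edge needs a second arc from $S$, and $S$ is a cover of size less than $k$. So $p\notin B$, and every edge with one endpoint in $S$ has both endpoints in $S$. By connectivity, $S=\emptyset$ or $S=V$. If $S=V$, then $|V|\le k$, and deleting one vertex from $V$ leaves a cover of size less than $k$. Hence $S=\emptyset$ and $B=Y$. This gives an instance, witnessed by (U2).

Every instance is thus witnessed, and every trace has appeared as a witness. The schema is exact. □

Theorem 3 and Lemma 1 prove part 3, which completes the proof of Theorem 1.

## 5 Conclusions

With local constraints read as degree conditions, the NP-hardness of Exact Process Discovery follows from three kinds of short traces. The join threshold of an activity stores a truth value, and a fork of size two enforces a clause. The argument covers every fixed $m\ge1$, so the tractability asserted in [4] for $m=1$ would imply $\mathrm P=\mathrm{NP}$.

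The problem is also coNP-hard for every such $m$. Unless $\mathrm{NP}=\mathrm{coNP}$, the words "NP-complete" in that statement must therefore be replaced by "NP-hard". We leave open for which class the problem is complete.
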